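# Inconsistency of Nearest Neighbours on Diffusions and Other Non-Gaussian Path Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether nearest-neighbour and kernel rules can learn every target when the inputs follow a standard non-Gaussian model of path-valued data. Let the input be any smooth observable, with non-zero quadratic variation, of a stochastic differential equation with smooth coefficients, and let paths be compared in $L^2$. We construct a noiseless binary label on which the error of the Gaussian kernel rule tends to one for every admissible bandwidth sequence. On the same label, the error of the $k$-nearest-neighbour rule tends to one as $\log(n/k)$ grows outside a set of density zero. No ellipticity is required. The proof combines a criterion for arbitrary laws on a Hilbert space with a way of shrinking Brownian fluctuations that almost preserves the step-two signature. For Karhunen–Loève expansions with i.i.d. scores and polynomial spectrum we give a complete classification: the rules are consistent for all targets if and only if the scores are symmetric signs.

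## 1. Introduction

Averaging the labels of nearby observations is a default method for learning from curves and time series. In Euclidean space it needs no assumption on the target. The $k$-nearest-neighbour ($k$-NN) rule is consistent for every distribution (Stone, 1977), and a single neighbour asymptotically makes at most twice the Bayes error (Cover and Hart, 1967; Stone, 1977).

On path spaces the available guarantees are conditional. One line of work assumes a continuous regression function and derives rates from small-ball probabilities (Ferraty and Vieu, 2006). Another assumes the *Besicovitch condition*, which says that averages of the regression function over small balls converge to its value at the centre (Abraham et al., 2006; Cérou and Guyader, 2006; Chaudhuri and Dasgupta, 2014). This condition has been checked in particular classification models (Baíllo et al., 2011). It leaves a basic question: *under the laws actually used to model paths, is any assumption on the target needed?*

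Pestov (2025) completed the description of the metric spaces in which $k$-NN is consistent under all laws. The counterexamples there are built for the purpose, and do not decide the question for a given process. The work closest to ours concerns Gaussian measures on Hilbert space. Preiss (1981) and Preiss et al. (2021) constructed Gaussian measures that violate the density theorem, while Tišer (1988) proved a differentiation theorem for rapidly decaying spectra. A recent preprint (arXiv:2612.15441) ties differentiation to a spectral condition. When that condition fails, it finds small sets that nearly fill arbitrarily small balls around almost every point. We claim no novelty for the failure of the density theorem in the Gaussian case.

These results do not transfer to non-Gaussian data. A diffusion with state-dependent volatility is in general singular to Wiener measure, has dependent coordinates, and admits no smooth translations. We will also see that two processes with the same covariance can behave in opposite ways. To our knowledge, the question was open both for general diffusions and for non-Gaussian Karhunen–Loève models.

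The mechanism we exploit is that the neighbours of a typical point need not be typical. It underlies Preiss's examples, and is known as hubness in data analysis (Radovanović et al., 2010) and as natural type selection in source coding (Zamir and Rose, 2001).

**Contributions.** We settle the question for both families of models, under the Hilbert distance. (i) We give a criterion for inconsistency that assumes neither Gaussianity nor independence. It produces a single noiseless label on which the error approaches one. (ii) We verify the criterion for all smooth stochastic differential equations (SDEs), including degenerate and partially observed ones, provided the observed path has non-zero quadratic variation. (iii) For i.i.d. scores with polynomial spectrum, we show that exactly one standardized score distribution gives consistency for all targets.

Section 2 introduces the estimators. Section 3 states the results, and Section 4 applies them to common models and feature maps. All proofs are in the appendices.

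## 2. Notations and Background

Let $X$ have law $\mu$ on a separable Hilbert space $H$, and let $B(x,r)$ denote closed balls. Let $Y$ be a bounded response with regression function $F(x)=\mathbb E[Y|X=x]$. Given i.i.d. copies $(X_i,Y_i)_{i\le n}$, we consider two estimators.

The estimator $\widehat F^{\rm NN}_{n,k}(x)$ averages the responses of the $k$ inputs closest to $x$. Ties are broken by independent uniform variables. The Nadaraya–Watson estimator with Gaussian kernel and bandwidth $\beta^{-1/2}$ is
$$
\widehat F^{\rm NW}_{n,\beta}(x)=\frac{\sum_i Y_i\,e^{-\beta\|x-X_i\|^2}}{\sum_i e^{-\beta\|x-X_i\|^2}} .
$$
Put $D_\beta(x)=\int e^{-\beta\|x-y\|^2}\mu(dy)$. We call $(k_n)$ *admissible* if $k_n\to\infty$ and $k_n/n\to0$. We call $(\beta_n)$ *admissible* if $\beta_n\to\infty$ and $nD_{\beta_n}(X)\to\infty$ in probability.

The risk is $R(\widehat F)=\mathbb E|\widehat F(X)-F(X)|$, and consistency means $R\to0$. A *noiseless label* is a response $Y=g(X)$ with $g:H\to\{0,1\}$ Borel. Its Bayes error is zero. If $R\to1$ for such a label, then the classifier obtained by thresholding at $1/2$ errs with probability tending to one.

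**Definition 1.** The law $\mu$ is *misleading* if there are a noiseless label and a set $\mathcal T\subset\mathbb N$ of natural density one such that

1. $R(\widehat F^{\rm NW}_{n,\beta_n})\to1$ for every admissible $(\beta_n)$;
2. $R(\widehat F^{\rm NN}_{n,k})\to1$ along every sequence of pairs $1\le k<n$ for which $\lfloor\log(n/k)\rfloor\to\infty$ within $\mathcal T$.

**Remark 2.** If $k_n=o(n)$ is nondecreasing, then $\lfloor\log(n/k_n)\rfloor$ takes every large integer value. For a misleading law we therefore have $\limsup_nR(\widehat F^{\rm NN}_{n,k_n})=1$ for every such sequence, including $k_n\equiv1$.

Each estimator has a population neighbour law. For the kernel rule it is
$$
\pi_{x,\beta}(dy)=e^{-\beta\|x-y\|^2}\mu(dy)/D_\beta(x).
$$
For $k$-NN, define the rank of a point $y$ with tie-breaking variable $v$ as
$$
\mu\{z:\|z-x\|<\|y-x\|\}+v\,\mu\{z:\|z-x\|=\|y-x\|\}.
$$
The rank of a sample point is uniform on $[0,1]$. Let $\nu_{x,\tau}$ be the law of a sample point given that its rank is at most $e^{-\tau}$. Then $\nu_{x,\tau}\le e^\tau\mu$, and $\nu_{x,\tau}$ is carried by the smallest closed ball around $x$ of mass at least $e^{-\tau}$.

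We write $X^\pi_\beta$ and $X^\nu_\tau$ for points drawn, given $X$, from $\pi_{X,\beta}$ and $\nu_{X,\tau}$. Both converge to $X$ in probability as the parameter grows, because $X$ lies in the support of $\mu$ almost surely.

## 3. Misleading laws on path spaces

### 3.1 A general criterion

We first reduce the construction of a bad label to a statement about sets.

**Definition 3.** A closed set $G\subset H$ is *avoided* if
$$
\lim_{\beta\to\infty}\mathbb P[X^\pi_\beta\in G]=0
\quad\text{and}\quad
\lim_{T\to\infty}\frac1T\int_0^T\mathbb P[X^\nu_\tau\in G]\,d\tau=0 .
$$

**Proposition 4.** *If there are avoided sets of measure arbitrarily close to one, then $\mu$ is misleading. If these sets also satisfy $\mathbb P[X^\nu_\tau\in G]\to0$, one can take $\mathcal T=\mathbb N$.*

In the next assumption $N$ runs over the powers of two. One should think of $Q_Nx$ as the detail of $x$ that remains after an approximation of dimension about $N$.

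**Assumption 5.** There are $\alpha>0$ and orthogonal projections $Q_N$ on $H$ such that the following hold with $r_N=N^{-\alpha}$, on some probability space carrying $X$.

* **(A1) Small balls.** Almost surely there is $K<\infty$ with $\mu(B(X,Kr_N))\ge e^{-KN}$ for all large $N$.
* **(A2) Size of the detail.** $\|Q_NX\|/r_N$ converges almost surely to a finite, possibly random, limit.
* **(A3) Spread of the detail.** For all $\eta,L>0$ there are $c>0$ and an event $\Omega_0$ of probability at least $1-\eta$ such that, for all large $N$,
$$\sup_{z\in H}\mathbb P\big[\Omega_0\cap\{\|Q_NX-z\|\le cr_N\}\big]\le e^{-LN}.$$
* **(A4) Shrinking is free to first order.** There are $\varepsilon_N\to0$ with $N\varepsilon_N\to\infty$, and random elements $X'_N$ whose laws have densities $p_N$ with respect to $\mu$, such that almost surely
$$\|X'_N-X+\varepsilon_NQ_NX\|=o(\varepsilon_Nr_N),\qquad \log^+p_N(X'_N)=o(N\varepsilon_N).$$

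**Theorem 6.** *Under Assumption 5, the law $\mu$ is misleading.*

The proofs of Proposition 4 and Theorem 6 are in Appendix A.

**Remark 7.** The argument turns on the identity
$$
2\langle Qy,y-x\rangle=\|Q(y-x)\|^2+\|Qy\|^2-\|Qx\|^2 . \tag{1}
$$
For two nearby typical points the last two terms almost cancel. Shrinking the detail of $y$ then moves it closer to $x$, although the move does not depend on $x$. By (A4) the shrunken points are not much rarer than the original ones, so they displace the typical points among the neighbours of $x$.

### 3.2 Solutions of stochastic differential equations

Let $W$ be an $m$-dimensional Brownian motion and consider the finite-dimensional equation
$$
dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t,\qquad X_t=f(Z_t)\in\mathbb R^d,\qquad 0\le t\le1,
$$
where $Z_0$ is independent of $W$. Time-dependent coefficients are included by making time a coordinate of $Z$.

**Theorem 8.** *Let $b,\sigma,f$ be $C^\infty$. Suppose that, almost surely, $Z$ does not explode on $[0,1]$ and $X$ has non-zero quadratic variation. Then the law of $X$ on $L^2([0,1];\mathbb R^d)$ satisfies Assumption 5 with $\alpha=1/2$. In particular, it is misleading.*

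The main difficulty is (A4). We shrink the driving noise on each of $N$ time cells, and must prevent the resulting changes of the solution from accumulating. Over a short cell, the solution depends to second order on the step-two signature of the noise. This consists of the increment and the Lévy area
$$
\mathbb A(w)=\tfrac12\int_0^1w\wedge dw,\qquad u\wedge v=uv^\top-vu^\top .
$$
The area is the classical obstruction to accurate pathwise approximation (Clark and Cameron, 1980). The next lemma shrinks a Brownian path towards its time average $\bar w$ while keeping this signature almost fixed.

**Lemma 9.** *Let $M$ be a large integer, $\varepsilon=M^{-4}$, and $w$ a Brownian motion on $[0,1]$ in $\mathbb R^m$. There is a measurable map $w\mapsto w'$ such that, with $C=C(m)$:*

1. *$w'(0)=0$, $w'(1)=w(1)$, and $(Ow)'=Ow'$ for every orthogonal matrix $O$;*
2. *the law of $w'$ has a density $p$ with respect to Wiener measure, and $\mathbb E\,p(w)^2\le1+C\varepsilon/M$;*
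3. *$\mathbb E\|w'-w+\varepsilon(w-\bar w)\|_{L^2}^2\le C\varepsilon^2/M$;*
4. *$\mathbb A(w')-\mathbb A(w)$ has mean zero and second moment at most $C\varepsilon^2/M$.*

Lemma 9 and Theorem 8 are proved in Appendix B.

### 3.3 Independent scores

Let $(e_j)$ be an orthonormal basis of $H$, and let
$$
X=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_je_j,\qquad \lambda_j\asymp j^{-\kappa},\quad\kappa>1,
$$
where the scores $\xi_j$ are i.i.d. with mean zero and variance one. We assume no density and no higher moments.

**Theorem 10.** *If $\mathbb P[\xi_1=1]=\mathbb P[\xi_1=-1]=1/2$, then both estimators are consistent for every bounded response and all admissible parameters. For every other score distribution, $\mu$ is misleading with $\mathcal T=\mathbb N$. In that case one noiseless label gives $R(\widehat F^{\rm NN}_{n,k_n})\to1$ for all sequences $k_n=o(n)$.*

The proof is in Appendix C.

**Remark 11.** Replace the Gaussian scores of Brownian motion by symmetric signs. The mean and covariance do not change, but the worst-case limiting risk drops from one to zero. Outside the Gaussian class, consistency therefore cannot be characterized by the covariance spectrum.

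## 4. Application

**Degenerate and partially observed models.** Theorem 8 covers the price path in the volatility model $dS=Se^{V}dW^1$, $dV=-V\,dt+dW^2$ with $S_0>0$. It also covers Brownian motion on a sphere, so symmetry of the state space does not restore consistency.

**Feature paths.** Suppose each input is first passed through a controlled differential equation with smooth vector fields, and the hidden paths are compared in $L^2$. The input and the hidden state jointly solve a smooth SDE. Theorem 8 applies whenever this system does not explode and the hidden path has non-zero quadratic variation. An example is the running signature $t\mapsto\mathrm{Sig}^{\le q}(X)_{[0,t]}$, at any level $q\ge1$.

**Classical guarantees.** For every misleading law, the Cover–Hart inequality fails by Remark 2. The Lebesgue density theorem fails too, since $\pi_{x,\beta}$ is a mixture of ball averages whose radii concentrate at zero. The label itself remains learnable, for example by data-driven projection (Biau et al., 2005) or by the compression rule of Hanneke et al. (2021).

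## 5. Conclusion

For diffusions, and for all but one distribution of i.i.d. scores, local averaging in the Hilbert distance needs an assumption on the target. Without one, its error can approach one on a noiseless problem.

We have not determined whether the exceptional set $\mathbb N\setminus\mathcal T$ can be removed from Theorem 8. Our use of the inner product in (1) also leaves the supremum norm and warping distances untreated.

## Appendix A. The general criterion

### A.1 Proof of Proposition 4

**Construction of the label.** Write $\widetilde X_t$ for either $X^\pi_t$ or $X^\nu_t$. All choices below are made for both families at once.

Finite unions of avoided sets are avoided. Hence there are avoided sets $G_1\subset G_2\subset\cdots$ with $\mu(G_l)\to1$. Put $G_0=\emptyset$ and $l(y)=\inf\{l:y\in G_l\}$.

For $t\le i+1$, the conditional density of $\widetilde X_t$ with respect to $\mu$ is at most $\max(e^{i+1},1/D_{i+1}(X))$. So there are increasing indices $n_i$ with $\mathbb P[\widetilde X_t\notin G_{n_i}]\le1/i$ for all $t\le i+1$. Choose $\rho_i\downarrow0$ with $\sup_{t\ge i}\mathbb P[\|\widetilde X_t-X\|>\rho_i]\to0$. Then choose radii $s_l\downarrow0$ such that $s_{n_i}\ge\rho_i$ and $\mu\{\operatorname{dist}(\cdot,G_a)=s_b\}=0$ for all $a,b$. The second requirement excludes only countably many values. It follows that
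$$
\mathbb P\big[l(\widetilde X_t)<\infty,\ \|\widetilde X_t-X\|\le s_{l(\widetilde X_t)}\big]\to1 . \tag{2}
$$

When $l(y)<\infty$, define
$$
l_0(y)=l(y),\qquad l_{j+1}(y)=\min\{l:\operatorname{dist}(y,G_l)\le s_{l_j(y)}\}.
$$
This sequence is nonincreasing, by induction. Let $g(y)$ be the parity of the number of its distinct values, and put $g(y)=0$ when $l(y)=\infty$. The function $g$ is Borel.

For almost every $x$ we have $l(x)<\infty$ and $\operatorname{dist}(x,G_a)\neq s_b$ for all $a,b$. Fix such an $x$. Since $G_{l(x)-1}$ is closed, there is a least $l^*(x)\ge l(x)$ with $2s_{l^*(x)}<\operatorname{dist}(x,G_{l(x)-1})$.

Suppose that $l^*(x)<l(y)<\infty$ and $\|y-x\|\le s_{l(y)}$. Then $y$ is within $s_{l(y)}$ of $G_{l(x)}$ but not of $G_{l(x)-1}$, so $l_1(y)=l_0(x)$. If $y$ is also close enough to $x$, the finitely many comparisons $\operatorname{dist}(\cdot,G_a)\le s_b$ with $a,b\le l(x)$ agree at $x$ and $y$. Then $l_{j+1}(y)=l_j(x)$ for all $j$. The sequence of $y$ has exactly one more distinct value than that of $x$, so $g(y)\ne g(x)$.

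Together with (2), this gives for every fixed $l$
$$
\mathbb P[g(\widetilde X_t)=g(X)]\le\mathbb P[l^*(X)>l]+\mathbb P[\widetilde X_t\in G_l]+o(1). \tag{3}
$$
The first term on the right vanishes as $l\to\infty$.

**The kernel rule.** Divide the numerator and the denominator of $\widehat F^{\rm NW}_{n,\beta}(X)$ by $nD_\beta(X)$. Given $X$, they have means $\int F\,d\pi_{X,\beta}$ and $1$, and variances $O(1/(nD_\beta(X)))$. For any bounded response and admissible $(\beta_n)$ we obtain
$$
\widehat F^{\rm NW}_{n,\beta_n}(X)-\int F\,d\pi_{X,\beta_n}\to0\quad\text{in }L^1. \tag{4}
$$
For $F=g$, the bound (3) now shows that the risk tends to one.

**The nearest-neighbour rule.** Let $a(\tau)=\mathbb P[g(X^\nu_\tau)=g(X)]$. By (3), the averages of $a$ over $[0,T]$ tend to zero. The function $e^{-\tau}a(\tau)$ is nonincreasing, so $a(i)\le e\int_{i-1}^ia$. Hence the sequence $(a(i))$ has Cesàro limit zero.

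Let $S$ be the $(k+1)$-th smallest rank in the sample. It is independent of $X$ and has the $\mathrm{Beta}(k+1,n-k)$ law, so $\mathbb ES\le2k/n$ and $\mathbb E[1/S]=n/k$. Given $X$ and $S$, the $k$ nearest points, in random order, are i.i.d. with law $\nu_{X,-\log S}$. Therefore $1-R(\widehat F^{\rm NN}_{n,k})=\mathbb E\,a(-\log S)$.

Let $i=\lfloor\log(n/k)\rfloor$. Splitting according to whether $S>e^{v-i}$, for integers $v$, gives
$$
1-R(\widehat F^{\rm NN}_{n,k})\le b_i:=\min_{0\le v\le i}\big(2e^{-v}+e^{v+1}a(i-v)\big).
$$
The Cesàro means of $(b_i)$ have upper limit at most $2e^{-v}$ for each $v$. They thus tend to zero, so $b_i\to0$ along a set $\mathcal T$ of density one. Under the stronger hypothesis, (3) gives $a(\tau)\to0$, and then $b_i\to0$. ∎

### A.2 Proof of Theorem 6

**A set of typical points.** Fix $\eta>0$. By Egorov's theorem there is a set of measure at least $1-\eta$ on which the convergence in (A2) is uniform, and on which (A1) holds with one $K\ge1$ for all $N\ge N_0$. Put
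$$L=K+2^{1+2\alpha}K^2+1,$$
and take $c$ and $\Omega_0$ from (A3).

By Egorov's theorem again, there are an event $\Omega_1\subset\Omega_0$ of probability at least $1-2\eta$ and numbers $\delta_N\to0$ such that on $\Omega_1$, for all large $N$,
$$
\|X'_N-X+\varepsilon_NQ_NX\|\le\delta_N\varepsilon_Nr_N,\qquad p_N(X'_N)\le e^{\theta_N},\qquad\theta_N=\delta_N\varepsilon_NN .
$$
By enlarging $\delta_N$ we may assume $\theta_N\to\infty$.

The set $\{y:\mathbb P[\Omega_1|X=y]\ge1/2\}$ has measure at least $1-4\eta$. Its intersection with the first set contains a compact set $G$ with $\mu(G)\ge1-6\eta$. By Proposition 4, it suffices to show that $G$ is avoided. Since $G$ is closed and the neighbours converge to $X$, we need only consider centres $x\in G$.

**The main inequality.** We take $N$ large and drop it from the notation. For $x\in G$ let
$$
A_x=\{y\in G:\ \|y-x\|\le\sqrt L\,r,\ \ \|Q(y-x)\|>cr\}.
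$$
By (A3) and the definition of $G$,
$$
\mu\{y\in G:\|Q(y-x)\|\le cr\}\le2e^{-LN}. \tag{5}
$$

The continuous functions $\|Q_N\cdot\|/r_N$ converge uniformly on the compact set $G$, so their limit is bounded and uniformly continuous. Hence $\|Qy\|=O(r)$ and $\|Qy\|^2-\|Qx\|^2=o(r^2)$, uniformly over $x\in G$ and $y\in A_x$. On $\Omega_1\cap\{X\in A_x\}$, identity (1) therefore gives
$$
\|X'-x\|^2=\|X-x\|^2-2\varepsilon\langle QX,X-x\rangle+o(\varepsilon r^2)\le\|X-x\|^2-\Delta,
\qquad\Delta=\tfrac12c^2\varepsilon r^2 .
$$
For every nonincreasing $\varphi:\mathbb R\to[0,\infty)$ we conclude that
$$
\int_{A_x}\varphi(\|y-x\|^2-\Delta)\,\mu(dy)\le2\,\mathbb E\big[\varphi(\|X'-x\|^2)1_{\Omega_1}\big]\le2e^{\theta}\int\varphi(\|y-x\|^2)\,\mu(dy). \tag{6}
$$

**Kernel neighbours.** For large $\beta$ choose $N$ with $1\le\beta r^2/N<2^{1+2\alpha}$. By (A1), $D_\beta(x)\ge e^{-(L-1)N}$. So $\pi_{x,\beta}$ gives mass at most $e^{-N}$ to the complement of $B(x,\sqrt L\,r)$, and at most $2e^{-N}$ to the set in (5). Applying (6) with $\varphi(u)=e^{-\beta u}$ yields
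$$
\pi_{x,\beta}(G)\le3e^{-N}+2\exp\big(\theta-\tfrac12c^2\varepsilon N\big)\to0 .
$$

**Nearest neighbours.** Let $u(\tau)$ be the squared radius of the smallest closed ball around $x$ of mass at least $e^{-\tau}$. It is nonincreasing, and $u(KN)\le K^2r^2$ by (A1). Hence
$$
\int_{KN}^{2KN}\big(u(\tau)-u(\tau+2\theta)\big)\,d\tau\le2\theta K^2r^2 .
$$
Thus $u(\tau)-\Delta<u(\tau+2\theta)$ for all $\tau\in[KN,2KN)$ outside a set of length at most $2\theta K^2r^2/\Delta=o(N)$.

For such $\tau$, the set $\{y:\|y-x\|^2\le u(\tau)-\Delta\}$ has mass less than $e^{-\tau-2\theta}$. Taking $\varphi=1_{(-\infty,u(\tau)-\Delta]}$ in (6) gives $\nu_{x,\tau}(A_x)\le2e^{-\theta}$. Since $L\ge\max(K^2,2K+1)$, the bound (5) gives $\nu_{x,\tau}(G\setminus A_x)\le2e^{-N}$.

The intervals $[KN,2KN)$ tile a half-line. So the averages of $\nu_{x,\tau}(G)$ over $\tau\in[0,T]$ tend to zero for each $x\in G$. By dominated convergence, $G$ is avoided. ∎

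## Appendix B. Stochastic differential equations

### B.1 Proof of Lemma 9

We use Lévy's Fourier expansions (see Kloeden and Platen, 1992, Section 5.8). With independent standard Gaussian vectors $\xi,a_n,b_n$ in $\mathbb R^m$,
$$
w(t)=t\xi+\sum_{n\ge1}\frac{a_n\sin2\pi nt+b_n(1-\cos2\pi nt)}{\sqrt2\,\pi n},\qquad
\mathbb A(w)=\sum_{n\ge1}\frac{a_n^\circ\wedge b_n}{2\pi n},
$$
where $a_n^\circ=a_n-\sqrt2\,\xi$. These identities also hold almost surely under any law that is absolutely continuous with respect to Wiener measure.

**Shrinking the low frequencies.** The Fourier partial sum of $w-\bar w$ is
$$
\chi(t)=\sum_{n\le M}\frac{a^\circ_n\sin2\pi nt-b_n\cos2\pi nt}{\sqrt2\,\pi n}.
$$
Put $\phi(t)=\chi(t)-\chi(0)M^{-1}\sum_{n\le M}\cos2\pi nt$, which vanishes at $0$ and $1$. Since $\chi(0)$ has bounded variance, $\mathbb E\|\phi-(w-\bar w)\|^2\le C/M$. Subtracting $\varepsilon\phi$ from $w$ amounts to setting
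$$
a_n'=a_n-\varepsilon a_n^\circ,\qquad b_n'=b_n-\varepsilon b_n^\circ,\qquad b_n^\circ=b_n+\sqrt2\,\pi n\,\chi(0)/M\qquad(n\le M).
$$
This changes the area by $-\varepsilon\Lambda+\varepsilon^2\Lambda'$, where
$$
\Lambda=\sum_{n\le M}\frac{a_n^\circ\wedge(b_n+b_n^\circ)}{2\pi n},\qquad\Lambda'=\sum_{n\le M}\frac{a_n^\circ\wedge b_n^\circ}{2\pi n}.
$$
Both matrices are fixed linear combinations of a partial sum of $\mathbb A(w)$ and of $(M^{-1}\sum_{n\le M}a_n^\circ)\wedge\chi(0)$. Their second moments are thus bounded uniformly in $M$. The same holds for all higher moments, since they are Gaussian quadratic forms.

**Restoring the area.** Let $\widetilde\Lambda=\Lambda1_{\{|\Lambda|\le M\}}$, with the Frobenius norm, and set
$$
b_n'=b_n-\varepsilon\,\frac{\pi n}{M}\,\widetilde\Lambda a_n\qquad(M<n\le2M).
$$
All other coefficients are unchanged. This defines $w'$, and property 1 is immediate.

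The second step moves the path by
$$-\frac{\varepsilon}{\sqrt2M}\sum_{M<n\le2M}\widetilde\Lambda a_n(1-\cos2\pi nt).$$
Its mean square norm is at most $C\varepsilon^2/M$, which proves property 3.

The same step changes the area by $-\frac{\varepsilon}{2M}\sum_{M<n\le2M}a_n^\circ\wedge\widetilde\Lambda a_n$. Condition on $v=(\xi,(a_n,b_n)_{n\le M})$. The summands are then independent, with mean $\widetilde\Lambda^\top-\widetilde\Lambda=-2\widetilde\Lambda$ and variance at most $C|\Lambda|^2(1+|\xi|^2)$. So the total change of area is
$$\varepsilon(\widetilde\Lambda-\Lambda)+\varepsilon^2\Lambda'$$
plus a term with second moment at most $C\varepsilon^2/M$. This gives the bound in property 4. Reversing the sign of the $i$-th coordinate of $w$ reverses the sign of each entry $(i,j)$, $j\ne i$, of the change. Hence its mean is zero.

**The density.** The first step is a linear map $v'=(I-\varepsilon T)v$ with $|T|^2\le CM$. So $v'$ has covariance $I+U$ with $|U|^2\le C\varepsilon^2M$. Its density relative to the standard Gaussian has second moment $\det(I-U^2)^{-1/2}\le1+C\varepsilon^2M$.

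Given $v'$ and the remaining $a_n$, the second step is a Gaussian shift by some vector $s$. Its density has second moment $e^{|s|^2}$, and $|s|^2\le4\pi^2\varepsilon^2M^2\sum_{M<n\le2M}|a_n|^2$. Integrating over the $a_n$ gives
$$\mathbb E\,p(w)^2\le1+C\varepsilon^2M^3=1+C\varepsilon/M. \qquad ∎$$

### B.2 Proof of Theorem 8

By Itô's formula we may append $f(Z)$ to the state. We thus assume $X=\Pi Z$ with $\Pi$ linear. For $0\le k<N$ put
$$
h=1/N,\qquad t_k=kh,\qquad w_k(u)=h^{-1/2}(W_{t_k+uh}-W_{t_k}),\qquad\Sigma_k=\Pi\sigma(Z_{t_k}).
$$
Let $Q_N$ subtract from a path its mean on each cell $[t_k,t_{k+1}]$. Since $N$ is dyadic, any bound by a negative power of $N$ is summable.

We localize by multiplying $b$ and $\sigma$ by smooth cutoffs that equal one on balls of integer radius. The original and localized solutions agree until they leave the ball. For localized coefficients, the Burkholder–Davis–Gundy (BDG) inequality shows that
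$$
\sup_{0\le u\le1}|X_{t_k+uh}-X_{t_k}-h^{1/2}\Sigma_kw_k(u)|
$$
is $O(h)$ in every $L^q$ with $q<\infty$. By Borel–Cantelli and non-explosion, the original solution almost surely satisfies, for all large $N$,
$$
\max_k\sup_u|X_{t_k+uh}-X_{t_k}-h^{1/2}\Sigma_kw_k(u)|\le h^{3/4}. \tag{7}
$$

**Verification of (A1).** By Chebyshev's inequality, $N^{-1}\sum_k\sup|w_k|^2$ is almost surely bounded in $N$. Round the values $X_{t_k}$ to the lattice $h^{1/2}\mathbb Z^d$. By (7), there is a random integer $K_0$ such that, for large $N$, the resulting step function is within $K_0h^{1/2}$ of $X$. We may also take $K_0$ so large that its initial value and jumps have total $\ell^1$-norm at most $K_0N$, in lattice units.

For each fixed $K_0$ there are at most $e^{K_0N}3^{dN}$ such step functions, because $\sum_{j\in\mathbb Z}e^{-|j|}<3$. Consider the balls of radius $K_0h^{1/2}$ around them. Those of mass less than $e^{-(K_0+2d+1)N}$ have total mass at most $e^{-N}$, so $X$ eventually avoids them. The triangle inequality gives (A1) with $K=2K_0+2d+1$.

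**Verification of (A2).** By (7),
$$
N\|Q_NX\|^2=\frac1N\sum_k\operatorname{tr}(\Sigma_k\Gamma_k\Sigma_k^\top)+o(1),\qquad\Gamma_k=\int_0^1(w_k-\bar w_k)(w_k-\bar w_k)^\top du .
$$
The matrices $\Gamma_k$ are i.i.d. and positive semidefinite, with mean $I/6$. By Chebyshev's inequality, their averages over the cells of any fixed dyadic interval converge almost surely. Continuity of $\sigma(Z_t)$ then shows that
$$N\|Q_NX\|^2\to\frac16\int_0^1|\Pi\sigma(Z_t)|^2dt .$$

**Verification of (A3).** The quadratic variation is non-zero. So we can choose $a>0$ and an event $\Omega_0$ of probability at least $1-\eta$ with two properties. On $\Omega_0$, the bound (7) holds beyond a fixed $N_0$, and $\|\Pi\sigma(Z_t)\|_{\rm op}\ge a$ on some interval of length $2a$. Then $\|\Sigma_k\|_{\rm op}\ge a$ for at least $aN$ indices $k$, when $N$ is large.

Let $\psi_k$ be the normalized Haar function of the $k$-th cell, so that $Q_N\psi_k=\psi_k$. By (7),
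$$
\Big|N\int X_t\psi_k(t)\,dt-\Sigma_k\zeta_k\Big|\le h^{1/4},\qquad\zeta_k=\int_0^1w_k(u)\operatorname{sgn}(u-\tfrac12)\,du\sim\mathcal N(0,I/12).
$$
Fix $z\in H$ and put $z_k=N\int z\psi_k$. On $\Omega_0\cap\{\|Q_NX-z\|\le ch^{1/2}\}$, Bessel's inequality gives $\sum_k|\Sigma_k\zeta_k-z_k|^2\le4c^2N$ for large $N$.

The vector $\zeta_k$ is independent of the past $\mathcal F_{t_k}$. When $\|\Sigma_k\|_{\rm op}\ge a$, projecting on a top singular direction gives
$$
\mathbb E\big[e^{-|\Sigma_k\zeta_k-z_k|^2/c^2}\,\big|\,\mathcal F_{t_k}\big]\le q:=\sqrt6\,c/a .
$$
Hence the product $\prod_ke^{-|\Sigma_k\zeta_k-z_k|^2/c^2}q^{-1\{\|\Sigma_k\|_{\rm op}\ge a\}}$ has mean at most one. For $q<1$, Markov's inequality bounds the probability in (A3) by $e^{4N}q^{aN}$. This is at most $e^{-LN}$ when $c$ is small.

**Verification of (A4): the density.** Take $M=\lfloor N^{1/10}\rfloor$ and $\varepsilon=\varepsilon_N=M^{-4}$. Form $W'$ by replacing each $w_k$ with the path $w_k'$ of Lemma 9. The law of $W'$ is absolutely continuous with respect to Wiener measure. So we can apply the solution map to $(Z_0,W')$, obtaining $Z'$ and $X'_N=\Pi Z'$. Every almost sure identity for the solution map, including the flow and localization properties, also holds for $W'$.

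Relative entropy adds over the cells and decreases under measurable maps. Using $t\log t\ge-1$ and property 2, we get
$$
\mathbb E\log^+p_N(X_N')\le1+N\log(1+C\varepsilon/M)\le1+CN\varepsilon/M .
$$
After division by $N\varepsilon$ this bound is summable. Hence $\log^+p_N(X_N')=o(N\varepsilon)$ almost surely.

**Verification of (A4): the displacement.** First suppose that the coefficients are localized. We follow the usual passage from local to global mean-square error (Milstein and Tretyakov, 2004, Chapter 1).

Let $\Phi(z,w)$ be the solution after one cell, started at $z$ and driven by the rescaled path $w$. The Itô–Taylor formula (Kloeden and Platen, 1992, Chapter 5) and BDG give
$$
\Phi(z,w)=z+h^{1/2}\sigma(z)w(1)+h\,\Phi_2(z,w)+h^{3/2}\Phi_3(z,w)+O_{L^4}(h^2),
$$
uniformly in $z$. Here $\sigma_i$ denotes the $i$-th column of $\sigma$, and
$$
\Phi_2(z,w)=b(z)+\sum_{i,j}(D\sigma_j\,\sigma_i)(z)\Big[\tfrac12\big(w^i(1)w^j(1)-\delta_{ij}\big)+\mathbb A^{ij}(w)\Big].
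$$
The term $\Phi_3$ is a combination, with bounded coefficients, of the triple Itô integrals of $w$ and the double integrals containing one $du$. It is odd in $w$.

By property 2 and Cauchy–Schwarz, an $L^4$ bound for a functional of $w$ gives an $L^2$ bound of the same order for that functional of $w'$. By property 1 the law of $w'$ is symmetric, so $\mathbb E\Phi_3(z,w')=0$. Properties 1 and 4 now show that $\mathcal D(z)=\Phi(z,w')-\Phi(z,w)$ satisfies
$$
|\mathbb E\mathcal D(z)|\le Ch^2,\qquad\mathbb E|\mathcal D(z)|^2\le C(\varepsilon^2h^2/M+h^3)\le C\varepsilon^2h^2/M .
$$
The last step uses $h\le\varepsilon^2/M$.

Since the coefficients are Lipschitz, $\mathcal U(z,z')=\Phi(z',w)-\Phi(z,w)-(z'-z)$ satisfies
$$|\mathbb E\mathcal U|\le Ch|z'-z|,\qquad \mathbb E|\mathcal U|^2\le Ch|z'-z|^2 .$$

Let $E_k=Z'_{t_k}-Z_{t_k}$. Then $E_{k+1}=E_k+\mathcal U(Z_{t_k},Z'_{t_k})+\mathcal D(Z'_{t_k})$, and the noise $w_k$ in this step is independent of $(Z_{t_k},Z'_{t_k})$. Expanding the square gives
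$$\mathbb E|E_{k+1}|^2\le(1+Ch)\,\mathbb E|E_k|^2+C\varepsilon^2h^2/M,$$
and therefore
$$
\max_k\mathbb E|E_k|^2\le C\varepsilon^2h/M. \tag{8}
$$

Within a cell, the first-order expansions of $Z$ and $Z'$ show that
$$
(Z'-Z+\varepsilon Q_NZ)_{t_k+uh}=E_k+h^{1/2}\big(\sigma(Z'_{t_k})-\sigma(Z_{t_k})\big)w_k'(u)+h^{1/2}\sigma(Z_{t_k})\big(w_k'-w_k+\varepsilon(w_k-\bar w_k)\big)(u)+O_{L^2}(h).
$$
By (8) and property 3, $\mathbb E\|Z'-Z+\varepsilon Q_NZ\|^2\le C\varepsilon^2h/M$. Since $1/M$ is summable, this norm is $o(\varepsilon h^{1/2})$ almost surely.

It remains to remove the localization. By (8), $\mathbb E\max_k|E_k|^2\le C\varepsilon^2/M$, which is summable. For fixed $\eta>0$, the solution oscillates by more than $\eta$ on a cell with probability $O(h^4)$ under $w$, and hence $O(h^2)$ under $w'$. Thus $\sup_t|Z'_t-Z_t|\to0$ almost surely, for each cutoff. Almost every original path lies strictly inside one of the cutoff balls. For that cutoff and all large $N$, both localized solutions coincide with the original ones. This proves (A4). ∎

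## Appendix C. Proof of Theorem 10

**Symmetric signs.** Coordinatewise sign changes are isometries that preserve $\mu$ and act transitively on its support. So either neighbour $\widetilde X_t$ is obtained by multiplying the scores of $X$ by a sign sequence independent of $X$. In particular, $\widetilde X_t$ has law $\mu$. For bounded continuous $F_0$,
$$
\mathbb E|F(\widetilde X_t)-F(X)|\le2\|F-F_0\|_{L^1(\mu)}+\mathbb E|F_0(\widetilde X_t)-F_0(X)| .
$$
Such functions are dense in $L^1(\mu)$, so the left side tends to zero. Consistency of the kernel rule follows from (4).

With $S$ as in Appendix A.1, the $k$-NN risk is at most $O(k^{-1/2})+\mathbb E|F(X^\nu_{-\log S})-F(X)|$. This tends to zero because $S\to0$ in probability and $S$ is independent of $X$.

From now on the score $\xi$ is not a symmetric sign. We write $y_j=\langle y,e_j\rangle/\sqrt{\lambda_j}$ and
$$
k_t(u,v)=e^{-t(u-v)^2},\qquad d_t(u)=\mathbb E\,k_t(u,\xi),\qquad t_j=\beta\lambda_j .
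$$
Let $\xi_j^*$ be the scores of $X^\pi_\beta$. The pairs $(\xi_j,\xi_j^*)$ are independent. Given $\xi_j=u$, the variable $\xi_j^*$ has density $k_{t_j}(u,\cdot)/d_{t_j}(u)$ with respect to the score law.

**A bias in each coordinate.** We use a weighted form of the friendship paradox (Feld, 1991). Let $\xi'$ be an independent copy of $\xi$, and let $t=t_j$. Symmetrizing in $(\xi,\xi')$ gives
$$
\mathbb E\,d_t(\xi_j^*)-\mathbb E\,d_t(\xi)=\frac12\,\mathbb E\Big[k_t(\xi,\xi')\frac{(d_t(\xi)-d_t(\xi'))^2}{d_t(\xi)d_t(\xi')}\Big]\ge\gamma(t),
$$
where $\gamma(t)=\frac12\mathbb E[k_t(\xi,\xi')(d_t(\xi)-d_t(\xi'))^2]$ is continuous.

The support of $\xi$ contains two points with different squares, since otherwise $\xi$ would be a symmetric sign. Moreover $(1-d_t(u))/t\to1+u^2$ as $t\downarrow0$. So the continuous function $d_t$ is nonconstant on the support for all small $t$. Hence $\gamma>0$ on some interval $(0,t_0]$.

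**Sets missed by kernel neighbours.** Put $\beta_N=bN^\kappa$, with $b>0$ so small that $\beta_N\lambda_j\le t_0$ whenever $j>N$. Let $N=N(\beta)$ be the integer with $\beta_{N-1}<\beta\le\beta_N$. For large $\beta$ and $N<j\le2N$, the numbers $t_j$ lie in a fixed compact subinterval of $(0,t_0]$. On that interval $\gamma\ge c>0$. Define
$$
T_\beta(y)=\sum_{N<j\le2N}\big(d_{t_j}(y_j)-\mathbb E\,d_{t_j}(\xi)\big),\qquad J_N=\{y:T_{\beta_N}(y)\le cN/2\}.
$$
The set $J_N$ is closed. Since $|t\,\partial_td_t|\le1$, we have $|T_\beta-T_{\beta_N}|=O(1)$ uniformly. Also $\mathbb ET_\beta(X)=0$ and $\mathbb ET_\beta(X^\pi_\beta)\ge cN$. By Hoeffding's inequality there is $c'>0$ such that, for large $\beta$,
$$
\mu(J_N^c)\le e^{-2c'N},\qquad\mathbb P[X^\pi_\beta\in J_N]\le e^{-2c'N}. \tag{9}
$$
The closed sets $\bigcap_{N\ge l}J_N$ have measure tending to one as $l\to\infty$, and they satisfy the first condition of Definition 3. It remains to treat nearest neighbours.

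**Concentration.** Let $\ell_t=-\log d_t(\xi)$. Jensen's inequality gives $\mathbb E\ell_t\le2t$.

For $t\ge1$, divide $\mathbb R$ into intervals of length $t^{-1/2}$. Then $d_t(u)$ is at least $e^{-1}$ times the mass of the interval containing $u$. Counting the intervals that meet $[-e^{v/3},e^{v/3}]$, and using Chebyshev's inequality outside this range, we obtain
$$
\mathbb P[\ell_t>1+v]\le(1+4\sqrt t)\,e^{-2v/3}\qquad(v\ge0).
$$
So $\|\ell_t\|_{L^q}\le C_q\log(2+t)$ for all finite $q$. For $t\le1$ we have $\ell_t\le\ell_1$, and Hölder's inequality gives $\mathbb E\ell_t^2\le C_\rho t^\rho$ for every $\rho\in(0,1)$. Taking $\rho>1/\kappa$ shows that
$$
\sum_j\mathbb E(\ell_{t_j}+\ell_{t_j}^2)=O(N\log^2N). \tag{10}
$$

Let $V_j=t_j(\xi_j^*-\xi_j)^2$ and $\ell=-\log d_{t_j}(\xi_j)$. The tail bound $\mathbb P[V_j>v|\xi_j]\le e^{\ell-v}$ gives $\mathbb E[V_j^2|\xi_j]\le C(1+\ell^2)$. The inequality $v^2e^{-v}\le2(1-e^{-v})$ gives $\mathbb E[V_j^2|\xi_j]\le2(e^\ell-1)$. Together they imply $\mathbb E[V_j^2|\xi_j]\le C(\ell+\ell^2)$.

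By (10) and independence, both
$$
V=\beta\|X^\pi_\beta-X\|^2\qquad\text{and}\qquad\Psi(X)=-\log D_\beta(X)
$$
have variance $O(N\log^2N)$.

**From kernels to balls.** Put $\omega=\beta^{2/(3\kappa)}\asymp N^{2/3}$. By (9) and the variance bounds, with probability tending to one the centre $x=X$ satisfies
$$
|\Psi(x)-\mathbb E\Psi|\le\omega,\qquad\pi_{x,\beta}\big\{y:\big|\beta\|y-x\|^2-\mathbb EV\big|\le\omega\big\}\ge\tfrac12,\qquad\pi_{x,\beta}(J_N)\le e^{-c'N}.
$$
Consider the ball $B=\{y:\beta\|y-x\|^2\le\mathbb EV+\omega\}$. Since $\mu(dy)=e^{\beta\|y-x\|^2-\Psi(x)}\pi_{x,\beta}(dy)$, we have
$$
\mu(B)\ge\tfrac12e^{\mathbb EV-\mathbb E\Psi-2\omega}=:e^{-\tau(\beta)},\qquad\mu(B\cap J_N)\le e^{\mathbb EV-\mathbb E\Psi+2\omega-c'N}.
$$
Thus $\nu_{x,\tau(\beta)}$ is carried by $B$, and
$$\nu_{x,\tau(\beta)}(J_N)\le2e^{4\omega-c'N}\to0 .$$

The deterministic function $\tau(\beta)$ is continuous, by dominated convergence. It tends to infinity, because $\mathbb E\Psi-\mathbb EV=\mathbb E\,\mathrm{KL}(\pi_{X,\beta}\|\mu)\ge0$. So every large $\tau$ equals some $\tau(\beta)$, with $\beta\to\infty$ as $\tau\to\infty$. Hence $\mathbb P[X^\nu_\tau\in\bigcap_{N\ge l}J_N]\to0$ for every $l$. Proposition 4 applies with $\mathcal T=\mathbb N$. ∎
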